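# Rate Allocation in Cluster-Tree WSNs with O(L log L) Signalling Bits per Link at L-Bit Precision

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Network Utility Maximization (NUM) in a cluster-tree network with one capacity constraint per cluster. The convergence theorem of Morell *et al.* for this problem uses real-valued messages and does not bound the number of iterations. We give a different distributed method with a finite signalling bound. Suppose that there are $N$ sensors, that rate bounds and capacities are $B$-bit fixed-point numbers, and that the utilities are concave and nondecreasing with slope at most $2^B$. Let $L=B+\lceil\log(N/\varepsilon)\rceil$. On every tree, a zero-error randomized protocol finds a feasible allocation within $\varepsilon$ of the optimal utility using $O(L\log L)$ expected bits per link. A deterministic version uses $O(L\log(D+L))$ bits per link at depth $D$. Bisection with exact loads uses $O(L^2)$. For proportional fairness with $B$-bit weights and strictly feasible minimum rates, the same bounds with $L=B+\lceil\log N\rceil$ give the exact rates and the exact set of active constraints. In that case $\Omega(B)$ bits per link are necessary.

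**Keywords:** wireless sensor networks; nested capacity constraints; distributed optimization; active set identification; communication complexity

## 1. Introduction

In a cluster-tree Wireless Sensor Network (WSN), the traffic of a sensor crosses every cluster between that sensor and the sink. When transmissions use guaranteed time slots, as in the beacon-enabled mode of IEEE 802.15.4, each cluster has a fixed capacity to share. A fair division requires signalling, which drains the same batteries as the data. The quantity to control is therefore the signalling on the busiest link.

Morell, Vicario, Vilajosana, Vilajosana and Seco-Granados [1] cast this task as a NUM problem and applied the Coupled-Decompositions Method (CDM) to it. Their Theorem 1 states that the CDM identifies the active constraints and converges to the optimum. The statement is asymptotic, and in one iteration a node may send a list of real numbers whose length grows with the depth of its subtree.

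A finite bound follows from known techniques. With $L$-bit precision, one can bisect all prices in parallel for $L$ rounds and add up $L$-bit loads in each round, at a cost of $O(L^2)$ bits per link. Shortening these messages is difficult for two reasons. Rounding errors from up to $N$ sensors add up. Moreover, a link lies below many constraints, and a different one may be almost tight in each round.

In this paper we overcome both difficulties. Under the assumptions of Section 2.1, the proposed method has three properties:

- (i) It reaches utility error $\varepsilon$ with $O(L\log L)$ expected bits per link, where $L=B+\lceil\log(N/\varepsilon)\rceil$, whatever the depth, the degrees and the number of active constraints.
- (ii) It has a deterministic version that uses $O(L\log(D+L))$ bits per link.
- (iii) Under the further conditions of Theorem 1(b) or Corollary 1, it identifies the active constraints exactly.

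For $B=O(\log N)$ and $\varepsilon=N^{-O(1)}$, the cost falls from $O(\log^2N)$ to $O(\log N\log\log N)$. We know of no earlier $o(\log^2N)$ bound for nested capacities on arbitrary trees.

Section 2 describes the method and proves the main theorem. Section 3 applies it to exact fair allocation and gives a lower bound. Section 4 concludes.

## 2. Distributed Rate Allocation with Short Messages

### 2.1. Problem Formulation and Communication Model

The problem of [1] is

$$\max_{\mathbf r}\ \sum_{j=1}^N U_j(r_j)\qquad\text{s.t.}\quad m_j\le r_j\le M_j,\quad \mathbf A\mathbf r\preceq\mathbf c. \tag{1}$$

Each row of $\mathbf A$ belongs to a cluster head and sums the rates of all sensors strictly below it. A *$B$-bit number*, with $B\ge2$, is a multiple of $2^{-B}$ in $[0,2^B]$. We assume:

- **(A1)** All $m_j$, $M_j$ and $c_i$ are $B$-bit numbers, and (1) is feasible.
- **(A2)** Each $U_j$ is concave, nondecreasing and $2^B$-Lipschitz on $[m_j,M_j]$.

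A node knows its own data, its parent and children, and the parameters $N$, $B$, $D$ and $\varepsilon\in(0,1)$. Messages travel reliably over tree links, and we count all bits in both directions. Local computation is free, random bits are private, and no information is conveyed by timing.

Logarithms are binary, $[a]^\pm=\max\{\pm a,0\}$, and $C$ denotes absolute constants that may change from line to line.

### 2.2. Existing Work

The CDM was developed further in [2]. Centralized algorithms for tree constraints are classical; see [3,4]. They are analysed in arithmetic operations rather than in bits per link.

Quantized primal-dual methods for NUM are studied in [5], and differential quantizers that preserve linear convergence are given in [6,7]. For a strongly convex problem of dimension $d$ and an underlying contraction factor $\lambda$, the scheme of [7] needs $O((1-\lambda)^{-1}\log(d/\varepsilon))$ iterations. Here $\lambda$ depends on the conditioning and on the network. Our bounds contain no such factor.

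Closest in spirit is the work of Tsitsiklis and Luo [8], who minimize a sum of two scalar convex functions with $O(\log(1/\varepsilon))$ bits. That is a two-party search for one number, whereas (1) may have a different price in every cluster. In multi-hop networks, bisection with exact sums is the approach used for order statistics in [9].

We borrow several tools: splitting the problem at a price threshold [10,11], heavy paths [12], differential coding [6,7], randomized floating-point counting [13,14], and binary-indexed partial sums [15]. Our contribution is the treatment of all nested constraints at once, through the local clocks of Section 2.5 and the analysis of Section 2.7.

### 2.3. Review of Water Levels and Bisection

We first work with an integer problem on a rooted tree with $n\le2^L$ nodes, where $L\ge2$. Node $v$ has a capacity $c_v$ and a nondecreasing demand $d_v(t)$, $t\in\{0,\dots,2^L\}$, with $d_v(0)=0$. All values are integers in $[0,2^L]$. A larger $t$ corresponds to a lower price. Define

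$$G_v(t)=d_v(t)+\sum_{u\text{ child of }v}F_u(t),\qquad F_v(t)=\min\{c_v,G_v(t)\}.$$

Node $v$ is *overloaded* at $t$ if $G_v(t)>c_v$. Its *level* $\theta_v$ is the largest $t\le2^L-1$ at which neither $v$ nor any ancestor is overloaded. Let $\pi(v)$ be the parent of $v$. For the root, put $\theta_{\pi(v)}=2^L-1$.

**Proposition 1.** *There are integer rates $x_v$, with subtree sums $X_v$, such that*

$$d_v(\theta_v)\le x_v\le d_v(\theta_v+1),\qquad F_v(\theta_{\pi(v)})\le X_v\le F_v(\theta_{\pi(v)}+1), \tag{2}$$

*and $X_v=c_v$ whenever $\theta_v<\theta_{\pi(v)}$. Given claimed levels, $O(L)$ bits per link suffice to verify them and, if they are correct, to compute these rates.*

**Proof.** At the root set $X_v=F_v(2^L-1)$. Suppose that $X_v$ satisfies (2). If $\theta_v<\theta_{\pi(v)}$, then $v$ is overloaded at $\theta_v+1$, so $X_v=c_v$. In either case $G_v(\theta_v)\le X_v\le G_v(\theta_v+1)$. Hence $X_v$ can be divided between $v$ and its children in accordance with (2).

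Given claimed levels, compute $G_v(\theta_v)$ and $G_v(\theta_v+1)$ from the leaves upwards, letting a child $u$ of smaller claimed level contribute $c_u$. Check that $\theta_v\le\theta_{\pi(v)}$, that $G_v(\theta_v)\le c_v$, and that $G_v(\theta_v+1)>c_v$ if $\theta_v<\theta_{\pi(v)}$. If all checks pass, the computed values are correct by induction from the leaves, and the levels are correct by induction from the root. Correct levels pass the checks. One downward pass then divides the rates. ∎

The levels can be found in $L$ *rounds*. Before a round, each node knows a dyadic interval containing its level. A *component* is a maximal connected set of nodes with the same interval. Its *pivot* $t$ is the first integer of the upper half of that interval.

A node is *low* if $\theta_v<t$ and *high* otherwise. Thus it is low exactly when it or an ancestor is overloaded at $t$. A round must classify every node. We do this exactly, but with approximate loads.

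### 2.4. Proposed Algorithm

The method has four building blocks: segments, approximate sums, tracking and evaluation. Let $C_0$ be a sufficiently large absolute constant. Put $H=C_0L^3$ in the randomized version. In the deterministic version, add to $H$ the number of nodes on a longest downward path. Set

$$\Lambda=8L,\qquad \alpha=H^{-6},\qquad\beta=H^{-11},\qquad\eta=H^{-12}.$$

To remove ties, replace $d_v$ by $(n+1)d_v$ and $c_v$ by $(n+1)c_v+n_v$, where $n_v$ is the size of the subtree of $v$. By induction, the new $F_v$ equals $n+1$ times the old one plus an integer in $[0,n_v]$. The overloaded nodes, and hence the levels, are unchanged. All data are now at most $2^{3L}$.

In the analysis, $x_v$ and $X_v$ are fixed rates and sums given by Proposition 1 for this perturbed instance. The nodes do not know them. Write $s_v=c_v-X_v\ge0$.

#### 2.4.1. Segments

The tree is partitioned into downward paths called *segments*. In the deterministic version they are single nodes. In the randomized version they are initially the heavy paths, obtained by joining each node to a child with the largest subtree. A downward path meets at most $1+\log n$ heavy paths. Segments may be split but are never merged.

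Number the nodes of a segment $1,\dots,\ell$ from the bottom. Its *inputs* are the demands of its nodes and the links from children outside the segment. We write $e\le i$ if input $e$ enters at a position at most $i$.

The value $y_e$ of an input is $d_v(t)$ for a demand and $F_u(t)$ for a link from $u$. Its reference value $x_e$ is $x_v$ or $X_u$, respectively. Put $\xi_e=y_e-x_e$.

A link from $u$ may be *closed* when $\theta_u<t$ is known. Its value is then defined to be $c_u$, which the parent receives once at start-up. At the beginning of a round, exactly the links between different components are closed. For these links $F_u(t)=c_u$ holds anyway.

With $c_0=X_0=s_0=0$, define

$$Q_i(\mathbf y)=c_i+\sum_{e>i}y_e\quad(0\le i\le\ell),\qquad F(\mathbf y)=\min_iQ_i(\mathbf y).$$

Unrolling the recursion shows that $F(\mathbf y)=F_\ell(t)$, and that node $i$ is overloaded exactly when $Q_i<\min_{j<i}Q_j$. For $i<j$, the difference $Q_j-Q_i$ is congruent modulo $n+1$ to an integer in $[1,n_j]$. Hence the $Q_i$ are distinct integers. Their minimizer $i^*$ is the highest overloaded position, or $0$ if there is none.

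If $a\le i^*\le b$ and $a<b$, we may retain only positions $a+1,\dots,b$, closing the link above $a$ when $a>0$. The numbers $Q_a,\dots,Q_b$ then change by a common constant, which is zero if $b=\ell$. We renumber them from $0$ and use the same notation for the retained part.

By (2), $\xi_e\ge0$ at a low node and $\xi_e\le0$ at a high node. This includes closed links: there $\xi_e=s_u$, which is zero if the upper endpoint is high. With $\delta=|F(\mathbf y)-X_\ell|$, there are two cases.

- **Case A:** the parent of node $\ell$ is low. Then all $\xi_e\ge0$, and $\delta=s_{i^*}+\sum_{e>i^*}\xi_e$.
- **Case B:** otherwise. Then $\xi_e\ge0$ for $e\le i^*$ and $\xi_e\le0$ for $e>i^*$. Moreover $s_{i^*}=0$ and $\delta=\sum_{e>i^*}|\xi_e|$.

#### 2.4.2. Approximate Sums

A *$q$-digit float* is an integer $a2^b$ with integers $|a|\le2^q$ and $b\ge0$. Rounding an integer to an adjacent float has relative error at most $2^{1-q}$. A float of magnitude $2^{O(L)}$ takes $O(q+\log L)$ bits.

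**Proposition 2.** *Let the nodes of a segment hold nonnegative integers of size $2^{O(L)}$, and let $0<\zeta\le1$. One pass with $O(\log(1/\zeta)+\log L)$ bits per link gives each node an interval with integer endpoints, also known to its successor. With probability at least $1-2^{-10L}$, every interval contains the corresponding prefix sum and has width at most $\zeta$ times that sum.*

**Proof.** See the Appendix.

Suffix sums are obtained in the same way. In a one-node segment the sums are computed exactly, with no randomness. Until the proof of Theorem 1, we assume that all uses of Proposition 2 succeed.

#### 2.4.3. Tracking

Each segment has a *clock* $k$, initially $0$, which is kept from round to round. For every $j\le k$ it stores:

- a *base* $z_e^{(j)}$ for each input, known at both ends if $e$ is a link;
- at position $i$, an estimate $\tilde Z_i^{(j)}$ of $Z_i^{(j)}=\sum_{e\le i}z_e^{(j)}$;
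- an error bound $E^{(j)}$, known to all its nodes.

All of these are zero for $j=0$. We omit the superscript for current values. When a segment is split above position $i$, both parts keep their history, and the new input receives the bases $\tilde Z_i^{(j)}$.

Suppose that the clock advances to $k$ and new integer bases are chosen. Let $b(k)$ be the largest power of two dividing $k$. Put $k'=k-b(k)$ and $\zeta_k=\eta2^{-5b(k)-5}$.

Apply Proposition 2 with accuracy $\zeta_k$ to the positive and negative parts of $\mathbf z^{(k)}-\mathbf z^{(k')}$. Node $i$ obtains $\tilde Z_i^{(k)}$ by adding the difference of its two lower endpoints to $\tilde Z_i^{(k')}$. The top node announces a number $N_k$, zero or a power of two, that lies between $\|\mathbf z^{(k)}-\mathbf z^{(k')}\|_1$ and four times this norm. Finally,

$$E^{(k)}=E^{(k')}+\lfloor2\zeta_kN_k\rfloor.$$

For the analysis, let $\omega^{(k)}=\sum_e|z_e^{(k)}-x_e|$, summed over the inputs present when the clock reaches $k$. Define

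$$\Omega^{(0)}=\omega^{(0)},\qquad\Omega^{(k)}=\omega^{(k)}+\tfrac14\Omega^{(k-1)}. \tag{3}$$

Both parts of a split segment inherit these numbers unchanged.

**Proposition 3.** *At all times, $|\tilde Z_i-Z_i|\le E\le\eta\Omega$ and $\sum_e|z_e-x_e|\le2\Omega$.*

**Proof.** See the Appendix.

#### 2.4.4. Evaluation

An evaluation starts from intervals $[\underline y_e,\overline y_e]$ containing the input values. Demands and closed links are known exactly. On an open link, the child segment takes the endpoints of its latest output interval and subtracts $z_e$. It sends the results rounded outwards to floats with relative error at most $\eta$.

For each $\mathbf y'\in\{\underline{\mathbf y},\overline{\mathbf y}\}$, put $\Delta_e=y'_e-z_e$ and use the identity

$$Q_i(\mathbf y')=Z_\ell-\sum_e[\Delta_e]^-+R_i,\qquad R_i=c_i-Z_i+\sum_{e>i}[\Delta_e]^++\sum_{e\le i}[\Delta_e]^-. \tag{4}$$

Node $i$ encloses $R_i$ in an interval, using $\tilde Z_i\pm E$ and Proposition 2 with accuracy $\eta$. It rounds the endpoints outwards with relative error at most $\eta$. Node $1$ also acts for position $0$, where $Z_0=0$.

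The segment then finds the least lower endpoint and the least upper endpoint, which enclose $\min_iR_i$. A position is a *candidate* if its lower endpoint is at most the least upper endpoint. From (4), the top node obtains an interval containing $F(\mathbf y')$.

The evaluation returns three objects:

- the interval $I$, of width $W$, from the lower bound on $F(\underline{\mathbf y})$ to the upper bound on $F(\overline{\mathbf y})$;
- the lowest candidate $\underline i$ for $\underline{\mathbf y}$;
- the highest candidate $\overline i$ for $\overline{\mathbf y}$.

Only the top node needs $I$. Each node learns its place relative to $\underline i$ and $\overline i$ with $O(1)$ bits per link.

### 2.5. Algorithmic Form

At the start of a round, the segments of a component form a tree. The *rank* $h$ of a segment is its height in that tree, with leaves of rank $1$. During the round, $S$ denotes one of these segments, and operations on $S$ act on its retained part.

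In each round, run START and then DECIDE on the top segment of every component. Whenever an evaluation of $S$ before DECIDE($S$) returns $\underline i=\ell$, close the link above $S$.

**START($S$)**

1. Run START on the child segments, and then evaluate $S$.
2. Perform ordinary updates of $S$ for as long as the link above $S$ is open, the clock of $S$ is smaller than that of its parent, and
$$W>2h\alpha\,\operatorname{dist}(c_\ell,I). \tag{5}$$

**UPDATE($S$)**, which is *ordinary* or *final*

1. Retain positions $\underline i+1,\dots,\ell$ in an ordinary update, and $\underline i+1,\dots,\overline i$ in a final one. Split off the rest. If $\underline i>0$, close the link above position $\underline i$.
2. Advance the clock of the retained part by one and announce this on its input links. Take $\underline y_e$ as the new bases, with $c_u$ for a closed link. Carry out Section 2.4.3.
3. For each open input link, let the child segment perform ordinary updates until its clock is at least the new clock or the link closes.
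4. Evaluate $S$.

**DECIDE($S$)**

1. Perform final updates while $\underline i<\overline i$.
2. Declare the nodes of $S$ above position $\underline i=\overline i$ high and the others low. Split the segment there.
3. Within the component, declare low every node below a low node or below a link closed in this round.
4. Run DECIDE on the remaining child segments.

An update that brings a clock to $k$ is a *$k$-update*. Step 2 of START lets a lagging subtree catch up without using the link above it, and only as far as the current pivot requires.

### 2.6. Signalling in the Proposed Method

Suppose that no clock exceeds $\Lambda$ and that all numbers have size $2^{O(L)}$. Both facts are proved in Lemma 2.

Charge each message on a link to the segment of its upper endpoint. That node takes part in at most $\Lambda$ updates and $L+\Lambda$ evaluations. An evaluation costs $O(\log H)$ bits on the link, and a $k$-update costs $O(b(k)+\log H)$. An entire loop in Step 3 of UPDATE needs only one request and one reply on the link to the child.

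Ranks and synchronization cost $O(\log H)$ bits per round, and start-up costs $O(L)$. Since $\sum_{k\le\Lambda}b(k)\le\Lambda(1+\log\Lambda)$, the total is

$$O(L\log H)\ \text{bits per link}. \tag{6}$$

### 2.7. Convergence to the Optimal Rate Allocation

We first analyse one evaluation, then one round, and finally the whole execution.

#### Accuracy of One Evaluation

Put $\mathcal M(a,b)=s_a+\sum_{a<e\le b}|\xi_e|$. This is the sum of $|\xi_e|$ over the inputs that result from retaining positions $a+1,\dots,b$.

**Proposition 4.** *Every evaluation satisfies $F(\mathbf y)\in I$ and $\underline i\le i^*\le\overline i$. Suppose also that $\overline y_e-\underline y_e\le\kappa|\xi_e|+\tau_e$, where $0\le\kappa\le1/2$ and $\tau_e\ge0$, and let $\tau=\sum_e\tau_e$. Then*

$$W\le\frac{\kappa\delta+\tau}{1-\kappa}+C\eta(\delta+\tau+\Omega), \tag{7}$$

$$\mathcal M(\underline i,\ell)\le(1+2\kappa+C\eta)\delta+C(\tau+\eta\Omega). \tag{8}$$

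*In Case B, moreover,*

$$\mathcal M(\underline i,\overline i)+s_{\overline i}\le C(\tau+\eta\Omega). \tag{9}$$

**Proof.** The function $F$ is monotone, so $F(\mathbf y)\in I$. For $j>i^*$, lowering the inputs does not decrease $Q_j-Q_{i^*}$. Hence every minimizer for $\underline{\mathbf y}$ is at most $i^*$. Likewise, every minimizer for $\overline{\mathbf y}$ is at least $i^*$. Minimizers are candidates, so $\underline i\le i^*\le\overline i$.

Fix $\mathbf y'$ and let $R_*=\min_iR_i$. Proposition 3 gives $c_i-Z_i\ge-2\Omega$, so the two sums in $R_i$ total at most $R_i+2\Omega$. The interval for $R_i$ therefore has width at most $C\eta(|R_i|+\Omega)$. It follows that every candidate has

$$R_i-R_*\le\rho:=C\eta(|R_*|+\Omega),$$

and that $R_*$ is enclosed with width $O(\rho)$.

We have $-2\Omega\le R_*\le R_{i^*}$ and $|\Delta_e-\xi_e|\le\kappa|\xi_e|+\tau_e+|z_e-x_e|$. The signs listed in Section 2.4.1 give $R_{i^*}\le2\delta+\tau+4\Omega$ in Case A and $R_{i^*}\le\tau+4\Omega$ in Case B. In both cases, $\sum_e[\Delta_e]^-\le2\delta+\tau+2\Omega$.

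Thus $F(\mathbf y')$ is enclosed with width at most $C\eta(\delta+\tau+\Omega)$. The same bound holds for $\rho$, and in Case B we have $\rho\le C\eta(\tau+\Omega)$.

Let $j\le i^*$ satisfy $Q_j(\underline{\mathbf y})\le F(\underline{\mathbf y})+\rho'$. In Case A,

$$(1-\kappa)\mathcal M(j,\ell)-\tau\le Q_j(\underline{\mathbf y})-X_\ell\le\delta+\rho'.$$

In Case B,

$$(1-\kappa)\mathcal M(j,i^*)-\tau\le Q_j(\underline{\mathbf y})-Q_{i^*}(\underline{\mathbf y})\le\rho', \tag{10}$$

and $\mathcal M(j,\ell)=\mathcal M(j,i^*)+\delta$. In both cases $\mathcal M(j,\ell)\le(\delta+\tau+\rho')/(1-\kappa)$. Taking $j=\underline i$ and $\rho'=\rho$ proves (8).

Taking instead a minimizer $j$ for $\underline{\mathbf y}$ and $\rho'=0$ gives

$$F(\overline{\mathbf y})-F(\underline{\mathbf y})\le\kappa\mathcal M(j,\ell)+\tau\le\frac{\kappa\delta+\tau}{1-\kappa},$$

which proves (7). Finally, in Case B,

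$$s_{\overline i}+(1-\kappa)\sum_{i^*<e\le\overline i}|\xi_e|-\tau\le Q_{\overline i}(\overline{\mathbf y})-Q_{i^*}(\overline{\mathbf y})\le\rho.$$

Together with (10), this proves (9). ∎

In particular, all splits, closures and classifications are valid, and DECIDE always operates in Case B.

#### Accuracy within a Round

For the analysis, process the components one after another, and halt the execution just before any clock would exceed $\Lambda$. Lemma 2 will show that this never happens.

**Proposition 5.** *In every round, all ranks are at most $H$.*

**Proof.** This is immediate in the deterministic version. Otherwise, fix a downward path $\Pi$ inside a current component. It lay inside one component in every earlier round. For $k\ge1$, call a maximal subpath of $\Pi$ with all clocks at least $k$ a *run*.

In an ordinary $k$-update, the parent already has clock at least $k$. Such an update creates no new run, except possibly the one containing the top of $\Pi$.

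When any $k$-update finishes, each of its input links is closed or leads to a clock of at least $k$. Hence a run created by a final $k$-update has, by the end of that update, either merged with an older run or reached a closed link or the bottom of $\Pi$. In the latter two cases, no later final $k$-update of that round meets $\Pi$. Indeed, DECIDE moves downwards and does not cross closed links.

The number of runs therefore grows by at most two per round and is at most $2L$.

A split made in a $k$-update separates a node of clock $k$ from one whose clock stays at $k-1$ for the rest of the round. So it lies at the end of a run when the round finishes. This allows at most $4L$ splits on $\Pi$ per round and per value of $k$. Splits in Step 2 of DECIDE separate components and do not lie on $\Pi$. Thus $\Pi$ meets at most $1+L+4L^2\Lambda\le H$ segments. ∎

Call a link from $u$ a *drop* if its endpoints are in the same component and the clock $k_u$ of its upper endpoint exceeds that of $u$. At the start of a round, define the potential

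$$\Theta=\sum_{\text{segments}}2^k\Omega+H^7\sum_{\text{drops }u}2^{k_u}s_u. \tag{11}$$

Assign each drop to the segment of its upper endpoint. Let $\Theta_S$ be the part of (11) assigned to $S$ and its descendants in its component. These quantities stay fixed during the round.

Let $f_S=F_v(t)-X_v$, where $v$ is the original top node of $S$, and let $\delta_S=|f_S|$. If the last ordinary update of $S$ in the round is a $k$-update, put $Y_S=2^k\delta_S$. If there is none, put $Y_S=0$. Finally, let

$$\chi_S=H^{-10}\Theta_S+H^{-12}Y_S.$$

**Proposition 6.** *Every evaluation of $S$ at clock $k$ before DECIDE($S$) satisfies*

$$W\le(2h-1)\alpha\delta_S+h\beta2^{-k}\Theta_S. \tag{12}$$

*In an ordinary $k$-update, the inputs of the retained part satisfy*

$$\sum_e|\xi_e|\le\Big(1+\frac1H\Big)\delta_S+C2^{-k}\chi_S,\qquad \sum_e[\xi_e]^+\le\Big(1+\frac1H\Big)[f_S]^++C2^{-k}\chi_S. \tag{13}$$

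*For the evaluation preceding a final $k$-update, the left side of (9) is at most $C2^{-k}\chi_S$. In both kinds of update, $2^k\omega^{(k)}\le C(Y_S+\chi_S)$.*

**Proof.** We use induction over the evaluations in time order. Write $T=2^{-k}\Theta_S$. Before DECIDE($S$) we also maintain $\Omega\le4\delta_S+T$. Initially $\Omega\le T$, by (11).

Consider an open input $e$ from a child $S'$. If its clock is at least $k$, then (12) applies to its interval.

Otherwise, this is the first evaluation of $S$ in the round, the link was a drop $u$, and the child stopped because (5) failed. Its interval then has width at most $2(h-1)\alpha(|\xi_e|+s_u)$. By (11), these numbers $s_u$ total at most $H^{-7}T$.

Transmission turns a width $W'$ into at most $(1+\eta)W'+2\eta(|\xi_e|+|z_e-x_e|)$. Since $\sum_{S'}\Theta_{S'}\le\Theta_S$, Proposition 4 applies with

$$\kappa=(2h-2)\alpha+3\eta\le2H^{-5},\qquad\tau\le\big(h-\tfrac12\big)\beta T+4\eta\Omega. \tag{14}$$

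This also holds for evaluations inside DECIDE($S$).

Before DECIDE($S$), substitute (14) and $\Omega\le4\delta_S+T$ into (7). The coefficient of $\delta_S$ is at most

$$(2h-2)\alpha+2\kappa^2+C\eta\le(2h-1)\alpha.$$

The coefficient of $T$ is at most

$$\big(h-\tfrac12\big)\beta+H\beta(2\kappa+C\eta)+C\eta\le h\beta.$$

This proves (12).

Any update following the evaluation has

$$\omega^{(k+1)}\le(1+\kappa)\sum_e|\xi_e|+\tau, \tag{15}$$

where the sum is over the retained part. For an ordinary update, (8) bounds this by $2\delta_S+CH^{-10}T$. Then (3) gives $\Omega^{(k+1)}\le4\delta_S+T/2$, which maintains the invariant.

Consequently, up to the start of DECIDE($S$),

$$2^k\Omega\le V:=4Y_S+\Theta_S. \tag{16}$$

A final update preserves (16), because (9), (14) and (15) give $\omega^{(k+1)}\le CH^{-10}2^{-k}V$. Thus every evaluation has $\tau+\eta\Omega\le C2^{-k}\chi_S$.

The first inequality in (13) now follows from (8). The second coincides with it in Case A. In Case B, its left side is $\mathcal M(\underline i,i^*)$, and (9) applies. The remaining claims follow from (9) and (15). ∎

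#### Growth of the Clocks

**Lemma 1.** *In every round, including a halted one, $\sum_SY_S\le CH^{-2}\Theta$ and $\sum_S\chi_S\le2H^{-9}\Theta$. A completed round multiplies the potential by at most $16$.*

**Proof.** *Step 1: the quantities $Y_S$.* Fix $S$, and classify its children according to what caused their last ordinary update.

First suppose that a child $S'$, with rank $h$ and top node $u$, was last updated in Step 2 of its own START, from clock $k$. Condition (5) held, and $\operatorname{dist}(c_u,I)\ge\delta_{S'}-s_u-W$. By (12),

$$2h\alpha\delta_{S'}<2h\alpha s_u+(1+2h\alpha)W\le2h\alpha s_u+\big(2h-\tfrac12\big)\alpha\delta_{S'}+2H\beta2^{-k}\Theta_{S'}.$$

The link was a drop with $k_u\ge k+1$. Hence

$$Y_{S'}\le4H2^{k_u}s_u+8H^{-4}\Theta_{S'}.$$

These children contribute at most $9H^{-4}\Theta_S$ in total.

Next, let the ordinary updates of $S$ bring its clock to $a,a+1,\dots,b$. Put $\nu_a=2^a$ and $\nu_k=2^{k-1}$ for $k>a$. A child last updated within the $k$-update of $S$ has

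$$Y_{S'}\le2^k|\xi_e|=(\nu_a+\dots+\nu_k)|\xi_e|.$$

Its link $e$ is an input of the retained part in each of the updates $a,\dots,k$. Summing (13) with the weights $\nu_k$ bounds the contribution of these children by $(1+1/H)Y_S+C\Lambda\chi_S$.

By Proposition 6, children last updated within a final update of $S$ contribute at most $C\Lambda\chi_S$. Since $\Lambda\le H$, we obtain

$$\sum_{S'\text{ child of }S}Y_{S'}\le\Big(1+\frac2H\Big)Y_S+10H^{-4}\Theta_S.$$

The top segment of a component has $Y_S=0$. There are at most $H$ depths, and at each depth the $\Theta_S$ sum to at most $\Theta$. Iterating gives $\sum_SY_S\le80H^{-2}\Theta$. Since $\sum_S\Theta_S\le H\Theta$, the bound on $\sum_S\chi_S$ follows.

*Step 2: the first sum in (11).* Let $S$ start the round with clock $k_0$. It leaves at most two pieces with any given clock. By (3) and Proposition 6, its pieces contribute at most

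$$4\Big(2^{k_0}\Omega^{(k_0)}+\sum_{k>k_0}2^k\omega^{(k)}\Big)\le4\cdot2^{k_0}\Omega^{(k_0)}+C\Lambda(Y_S+\chi_S).$$

By Step 1, the total over all $S$ is at most $5\Theta$.

*Step 3: the drops.* Consider the drops at the end of the round. If the upper endpoint was not updated, the link was already a drop with the same weight. Such links contribute at most $\Theta$.

Let $\mathcal D_k$ be the set of other drops whose upper clock is $k$. Each was an input of a $k$-update in this round. Its lower endpoint did not reach clock $k$, so the link was closed by the end of that update. Hence $\xi_e=s_u$.

Arrange the $k$-updates of the round in a forest, joining an update to the $k$-update that called it, if there is one. The inputs in $\mathcal D_k$ do not lead to children in this forest.

Suppose that a root of the forest is an ordinary update of $S'$. Then the parent of $S'$ began the round with clock at least $k$. Otherwise the parent's own $k$-update would have brought $S'$ to clock $k$, or ended its ordinary updates by closing its link or splitting it off. So the top link $u$ of $S'$ was a drop with $k_u\ge k$. Also $[f_{S'}]^+\le s_u$, because $F_u\le c_u$. All other roots are final updates.

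Apply the second inequality in (13) down the forest, using Proposition 6 at the final roots. The depth is at most $H$, and $(1+1/H)^H\le3$. Therefore

$$\sum_{u\in\mathcal D_k}s_u\le3\sum_{\substack{\text{old drops }u\\k_u\ge k}}s_u+C2^{-k}\sum_S\chi_S.$$

Multiply by $H^72^k$ and sum over $k\le\Lambda$. The result is at most $6\Theta+CH^7\Lambda H^{-9}\Theta\le7\Theta$.

The new potential is thus at most $(5+1+7)\Theta\le16\Theta$. ∎

**Lemma 2.** *No clock exceeds $\Lambda$, and all numbers used have size $2^{O(L)}$. The algorithm terminates with the correct levels.*

**Proof.** Initially there are no drops, and each segment has $\Omega=X_\ell\le2^{3L}$. So $\Theta\le2^{4L}$ in the first round. By Lemma 1, $\Theta\le2^{8L}$ in every round.

An ordinary update never takes a clock above that of the parent. The first update that would exceed $\Lambda$ is therefore final. Suppose that it starts from clock $k$. Then $\underline i<\overline i$, and the $Q_i$ are distinct integers. The estimate for the preceding evaluation in Proposition 6 and Lemma 1 give

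$$1\le|Q_{\underline i}-Q_{\overline i}|\le\mathcal M(\underline i,\overline i)+s_{\overline i}\le C2^{-k}\chi_S\le2^{-k-1}\Theta.$$

Thus $k+1\le8L=\Lambda$, a contradiction.

The size bound follows from (14), (16), Proposition 3 and Lemma 1. Every pass through an update loop advances a clock, so the execution terminates. Correctness follows from Proposition 4. ∎

**Theorem 1.** *Assume (A1) and (A2).*

*(a) Let $L=B+\lceil\log(N/\varepsilon)\rceil$. On every cluster tree, a zero-error randomized protocol gives each sensor its rate in a feasible solution of (1) whose total utility is within $\varepsilon$ of the optimum. The expected number of bits on the busiest link is $O(L\log L)$. On a tree of depth $D$, a deterministic protocol does the same with $O(L\log(D+L))$ bits per link.*

*(b) Suppose in addition that each $U_j$ is $2^{-B}$-strongly concave, and that every capacity constraint inactive at the optimum has slack at least $2^{-B}$. Then the same bounds, with $L=B+\lceil\log N\rceil$, suffice for every cluster head to decide whether its constraint is active.*

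**Proof.** Consider first the integer problem. If all approximate sums succeed, Lemma 2 and (6) give the levels within the stated bounds. This settles the deterministic version.

In the randomized version there are at most $100Ln$ uses of Proposition 2, each with fresh randomness. They all succeed with probability at least $1-2^{-L}$. Abort an attempt if a link would exceed its budget or an inconsistent state occurs. Verify a completed attempt by Proposition 1, and repeat after any failure. The output is always correct, and the expected number of attempts is at most two.

To reduce (1) to the integer problem, choose a power of two

$$g\le\min\{2^{-B},\,2^{-B-2}\varepsilon/N\}$$

within a factor of two of this bound. Replace $L$ by a sufficiently large constant multiple. Define prices $p(t)=2^{B+1}(1-t/(2^L-1))$ for $t<2^L$, and put $p(2^L)=0$.

Let $\varphi_j(t)$ be the smallest maximizer of $U_j(r)-p(t)r$ on $[m_j,M_j]$. It is nondecreasing in $t$, and $\varphi_j(0)=m_j$.

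Represent sensor $j$ by a node with demand $\lfloor(\varphi_j(t)-m_j)/g\rfloor$ and capacity $2^L$. This node is never overloaded. Represent cluster $i$ by a node with zero demand and capacity $(c_i-[\mathbf A\mathbf m]_i)/g$. Place it between the cluster head and its children, and let the head simulate it. The sink's cluster is the root. Computing $\mathbf A\mathbf m$ costs $O(L)$ bits per link.

Find the levels, apply Proposition 1 to the unperturbed integer instance, and set $r_j=m_j+gx_j$. This allocation is feasible. Write $p_j=p(\theta_j)$.

At $r=\varphi_j(\theta_j+1)$, the function $U_j(r)-p_jr$ is within $2^{2B+1}/(2^L-1)\le\varepsilon/(2N)$ of its maximum. By concavity, the same holds throughout $[\varphi_j(\theta_j),\varphi_j(\theta_j+1)]$. The rate $r_j$ is within $g$ of this interval, which costs at most another $2^{B+1}g\le\varepsilon/(2N)$.

For the node $v$ of cluster $i$, put $\mu_i=p(\theta_v)-p(\theta_{\pi(v)})\ge0$. Then $p_j=[\mathbf A^T\boldsymbol\mu]_j$, and $\mu_i>0$ only if $[\mathbf A\mathbf r]_i=c_i$. For an optimum $\mathbf r^*$,

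$$\sum_j\big(U_j(r_j^*)-U_j(r_j)\big)\le\varepsilon+\boldsymbol\mu^T\mathbf A(\mathbf r^*-\mathbf r)\le\varepsilon.$$

This proves (a).

Under the assumptions of (b), strong concavity gives

$$\|\mathbf r-\mathbf r^*\|_1^2\le N2^{B+1}\varepsilon. \tag{17}$$

Take $\varepsilon=2^{-3B-4}/N$. Every load is then at distance less than $2^{-B-1}$ from its optimal value. A constraint is active exactly when its computed slack is less than $2^{-B-1}$. ∎

## 3. Application to Fair Allocation in Cluster-Tree WSNs

The utilities used in [1] are those of Mo and Walrand [16], for which $U_j'(r)=w_jr^{-\gamma}$. Proportional fairness is the case $\gamma=1$. For this family we obtain exact results, with neither (A2) nor an assumed slack margin. The first step is a known reduction to a quadratic objective [4], which we include for completeness.

**Corollary 1.** *Assume (A1), $\mathbf A\mathbf m\prec\mathbf c$, $M_j>0$ and $\gamma>0$. Suppose that the numbers $a_j=w_j^{1/\gamma}$ are positive $B$-bit numbers. Then the exact optimal rates and the exact active set can be computed within the signalling bounds of Theorem 1, with $L=B+\lceil\log N\rceil$.*

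**Proof.** Put $\bar\sigma=2^{2B+1}$ and consider the utilities $\bar\sigma r-r^2/(2a_j)$. They satisfy (A2) and are strongly concave as required for (17), with $2B+1$ in place of $B$.

Let $\mathbf r^*$ be their optimum and $\boldsymbol\mu$ the capacity multipliers. Give each cluster the value $\sigma$ obtained by subtracting from $\bar\sigma$ its own multiplier and those of its ancestors. Sensor $j$ takes the value $\sigma_j$ of the first cluster that it uses. Then $r_j^*$ is $a_j\sigma_j$ clipped to $[m_j,M_j]$.

A cluster with a positive multiplier is full, so some sensor below it has $r_j^*>m_j$ and hence $\sigma_j>0$. Values do not increase downwards, so the value of that cluster is positive. Every value equals either $\bar\sigma$ or the value of such a cluster. Thus all values are positive.

Assign the price $\sigma^{-\gamma}$ to a value $\sigma<\bar\sigma$, and the price $0$ to $\bar\sigma$. Price increments down the tree are nonnegative and occur only at full clusters. At its price, each $r_j^*$ maximizes the original utility minus the payment. Therefore $\mathbf r^*$ also solves the original problem.

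Now measure all data in units of $2^{-B}$. Group the sensors by the nearest cluster above them with a positive multiplier. Sensors with no such cluster receive $M_j$.

The total rate of each group is a capacity minus other capacities, and so is an integer. The members strictly between their bounds share an integer amount in proportion to the $a_j$. Their rates therefore have a common denominator of at most $K=N2^{2B}$. Each cluster load is an integer plus rates from one group, so it has such a denominator too.

Distinct fractions with denominators at most $K$ differ by at least $K^{-2}$. By Theorem 1(a) and (17), word length $O(B+\log N)$ gives an $\ell_1$ error below $K^{-2}/2$ in these units. Each node then recovers its exact rate and load by local rounding. ∎

**Proposition 7.** *On every tree, a zero-error protocol for the problem of Corollary 1 needs $\Omega(B)$ expected bits on each link in the worst case.*

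**Proof.** Take $a_j=1$, $m_j=0$ and $M_j=2^B$. Give every cluster capacity $2^B$, except that the sink's capacity $c$ ranges over the $2^{2B}$ positive $B$-bit numbers. Every optimal rate is $c/N$.

Fix a link and all random bits. The sensor below the link must output $c/N$, so different values of $c$ produce different transcripts on that link. Their average length is $\Omega(B)$. Averaging over the random bits completes the proof. ∎

For $B\ge\log N$, the randomized bound of Corollary 1 is therefore optimal up to a factor $O(\log B)$.

## 4. Conclusions

For the cluster-tree problem of [1], we have replaced an asymptotic convergence guarantee by a finite bound on the signalling of every link. For fixed-point data, the main results are:

- For concave, nondecreasing utilities of bounded slope, $O(L\log L)$ expected bits per link give a feasible $\varepsilon$-optimal allocation on every tree.
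- The same order is achieved deterministically when the depth is polynomial in $L$.
- For the fair utilities of Corollary 1, the rates and the active set are obtained exactly.

These results concern a new protocol and say nothing about the convergence rate of the CDM itself. We have not optimized the constants or the latency, and we make no claim of a gain on small networks. A logarithmic factor remains between our upper and lower bounds.

## References and Notes

1. Morell, A.; Vicario, J.L.; Vilajosana, X.; Vilajosana, I.; Seco-Granados, G. Optimal Rate Allocation in Cluster-Tree WSNs. *Sensors* **2011**, *11*.
2. Morell, A.; Vicario, J.L.; Seco-Granados, G. Coupled-Decompositions: Exploiting Primal–Dual Interactions in Convex Optimization Problems. *EURASIP J. Adv. Signal Process.* **2013**, 2013:41.
3. Hochbaum, D.S. Lower and Upper Bounds for the Allocation Problem and Other Nonlinear Optimization Problems. *Math. Oper. Res.* **1994**, *19*, 390–409.
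4. Schoot Uiterkamp, M.H.H.; Gerards, M.E.T.; Hurink, J.L. On a Reduction for a Class of Resource Allocation Problems. arXiv:2008.11829.
5. Nekouei, E.; Alpcan, T.; Nair, G.; Evans, R. Convergence Analysis of Quantized Primal-Dual Algorithm in Network Utility Maximization Problems. arXiv:1604.00723.
6. Magnússon, S.; Shokri-Ghadikolaei, H.; Li, N. On Maintaining Linear Convergence of Distributed Learning and Optimization under Limited Communication. arXiv:1902.11163.
7. Michelusi, N.; Scutari, G.; Lee, C.-S. Finite-Bit Quantization for Distributed Algorithms with Linear Convergence. arXiv:2107.11304.
8. Tsitsiklis, J.N.; Luo, Z.-Q. Communication Complexity of Convex Optimization. *J. Complexity* **1987**, *3*, 231–243.
9. Patt-Shamir, B. A Note on Efficient Aggregate Queries in Sensor Networks. *Theor. Comput. Sci.* **2007**, *370*, 254–264.
10. Groenevelt, H. Two Algorithms for Maximizing a Separable Concave Function over a Polymatroid Feasible Region. *Eur. J. Oper. Res.* **1991**, *54*, 227–236.
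11. Hochbaum, D.S. An Efficient Algorithm for Image Segmentation, Markov Random Fields and Related Problems. *J. ACM* **2001**, *48*, 686–701.
12. Sleator, D.D.; Tarjan, R.E. A Data Structure for Dynamic Trees. *J. Comput. Syst. Sci.* **1983**, *26*, 362–391.
13. Morris, R. Counting Large Numbers of Events in Small Registers. *Commun. ACM* **1978**, *21*, 840–842.
14. Jayaram, R.; Woodruff, D.P. Towards Optimal Moment Estimation in Streaming and Distributed Models. arXiv:1907.05816.
15. Fenwick, P.M. A New Data Structure for Cumulative Frequency Tables. *Softw. Pract. Exp.* **1994**, *24*, 327–336.
16. Mo, J.; Walrand, J. Fair End-to-End Window-Based Congestion Control. *IEEE/ACM Trans. Netw.* **2000**, *8*, 556–567.
17. Freedman, D.A. On Tail Probabilities for Martingales. *Ann. Probab.* **1975**, *3*, 100–118.

## Appendix

### Proof of Proposition 2

We use Freedman's inequality [17]. Suppose that a martingale starts at zero, has increments bounded by $g$ in absolute value, and has total conditional variance at most $V$. Then its absolute value ever reaches $a$ with probability at most

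$$2\exp\big(-a^2/(2V+2ga/3)\big).$$

Let the inputs be $a_1,\dots,a_\ell$, with prefix sums $P_i$. Put $\hat P_0=0$. Node $j$ rounds $\hat P_{j-1}+a_j$ without bias to one of the two adjacent $q$-digit floats and forwards the result $\hat P_j$. Then $\hat P_j-P_j$ is a martingale.

Fix $i$. If $P_i=0$, the estimate is exact. Otherwise, stop the martingale at $i$, or earlier if its absolute value reaches $\zeta P_i/4$. Until then, every number being rounded is at most $2P_i$, so the rounding gap is at most $g=2^{2-q}P_i$.

Since $\hat P_{j-1}$ is itself a float, the distance down to the adjacent float is at most $a_j$. The conditional variance of step $j$ is therefore at most $ga_j$, and the total is at most $gP_i$. Freedman's inequality gives

$$\Pr\big(|\hat P_i-P_i|\ge\zeta P_i/4\big)\le2\exp(-\zeta^22^q/192).$$

Choose the least $q$ with $2^q\ge CL/\zeta^2$, and take a union bound over $\ell\le2^L$ positions. The interval

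$$\big[\hat P_i/(1+\zeta/4),\ \hat P_i/(1-\zeta/4)\big],$$

rounded inwards to integers, has the required properties. ∎

### Proof of Proposition 3

For a stored time $j$, define the residual at position $i$ as

$$\tilde Z_i^{(j)}-\tilde Z_{i-1}^{(j)}-\sum_{e\text{ entering at }i}z_e^{(j)},\qquad\tilde Z_0^{(j)}=0.$$

Splitting leaves all residuals unchanged. A $k$-update adds to each prefix error of time $k'$ a new error of at most $\zeta_kN_k$. All errors are integers. By induction, the residuals of time $j$ over any interval of positions have a sum of absolute value at most $E^{(j)}$. In particular, $|\tilde Z_i-Z_i|\le E$.

Consider the current part of a segment that existed at time $j$. It has at most one input that this segment did not have, namely the link above some position $a$. For that input,

$$|\tilde Z_a^{(j)}-X_a|\le E^{(j)}+\sum_{e\le a}|z_e^{(j)}-x_e|.$$

Summing over the current inputs therefore gives

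$$\sum_e|z_e^{(j)}-x_e|\le\omega^{(j)}+E^{(j)}. \tag{18}$$

It remains to prove $E^{(k)}\le\eta\Omega^{(k)}$, which we do by induction on $k$. Starting from $k$, repeatedly replace $j$ by $j'=j-b(j)$ until zero is reached. The numbers $b(j)$ along this chain are distinct powers of two, and $k-j'<2b(j)$.

By (3), (18) and the induction hypothesis, the norm used in update $j$ satisfies

$$\|\mathbf z^{(j)}-\mathbf z^{(j')}\|_1\le\Omega^{(j)}+2\Omega^{(j')}\le3\cdot4^{2b(j)}\Omega^{(k)}.$$

Summing along the chain,

$$E^{(k)}\le\sum_j24\,\zeta_j4^{2b(j)}\Omega^{(k)}\le\eta\Omega^{(k)}\sum_j2^{-b(j)}\le\eta\Omega^{(k)}.$$

Finally, (18) with $j=k$ gives $\sum_e|z_e-x_e|\le2\Omega$. ∎
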